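\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\allowdisplaybreaks[4]

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\mep}{mep}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RE}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Testing exchangeability in place of IID with e-values and Markov alternatives}
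\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
  This paper asks how much e-power is lost when the IID hypothesis is tested
  with an e-variable that has to be valid under exchangeability.
  If the alternative is a stationary binary Markov chain,
  the loss is exactly zero at every horizon when the correlation is nonnegative,
  and it is positive at every horizon otherwise.
  The same dichotomy holds for weakly dependent chains on any finite observation space,
  with positive definiteness in the role of positive correlation.
  For chains with arbitrarily strong dependence we find the limit of the loss
  and give conditions under which it is exponentially small or zero.
  For Vovk's uniformly mixed Markov e-variable
  the loss at horizon $N$ is asymptotic to $\frac{8}{3\pi}(N\ln N)^{-3/2}$.
\end{abstract}

\section{Introduction}

Permutation tests are often applied when the hypothesis of real interest
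is that the observations are IID.
For p-values the classical justification is completeness:
every similar test has Neyman structure \cite[Sect.~4.3]{LR}.
Vovk \cite[Appendix~D]{Vovk23} showed that an argument covering all e-variables
needs a stronger property, which he called supercompleteness,
and that the Bernoulli model lacks it.
Thus the IID model has more e-variables than the exchangeability model,
which he describes as a ``slightly more challenging'' null hypothesis.
We ask whether the additional e-variables are of any use
against the alternatives studied in \cite{Vovk23},
namely Markov chains and their mixtures.

The difference between the maximum e-powers for the two null hypotheses,
which we call the conditioning gap, is defined in Sect.~\ref{sec:gap}.
In Sect.~\ref{sec:exact} we show that the gap is zero at every horizon
for a stationary chain whose transition matrix is the resolvent of a continuous-time chain.
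This leads to the optimal IID e-variable against every stationary binary chain.
For positive correlation it is the permutation e-variable,
and for negative correlation it is the likelihood ratio to a single IID measure.

Section~\ref{sec:general} treats chains that need not be resolvents.
Near independence a positive definiteness condition already makes the gap zero
at all horizons simultaneously.
Away from independence the large-horizon behaviour of the gap
is governed by the norm of $2P-I$, where $P$ is the transition matrix.
In Sect.~\ref{sec:UMM} we turn to the uniformly mixed Markov (UMM) e-variable of \cite{Vovk23}.
For large horizons it is not optimal for the IID model,
and we find its shortfall, including the leading constant.
Open questions are listed in Sect.~\ref{sec:conclusion},
and the main technical lemma is proved in Appendix~\ref{app:signed}.

The closest earlier work is that of Hao and Gr\"unwald \cite{HG},
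who compare conditional and optimal e-variables for exponential families.
The idea that the outcome depends on whether the sufficient statistic
is more or less dispersed under the alternative than under the null
comes from their paper and its predecessor \cite{GLHBJ}.
In the overdispersed case they prove that the conditional e-variable is exactly optimal
for Gaussian location families, and optimal to within $o(1)$ in general.
Their alternatives are IID measures and mixtures of those.
Giuffrida, Garlaschelli, and Gr\"unwald \cite{GGG} use the conditional (``microcanonical'') e-variable
as an approximation to the optimal one for maximum entropy models.
What appears to be new here is exact optimality for discrete dependent data,
exponential bounds in place of $o(1)$,
and the sharp asymptotics of the gap for a Bayes mixture.

\section{The conditioning gap}
\label{sec:gap}

Let the \emph{observation space} $\Z$ have $d+1\ge2$ elements,
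let $N\ge2$ be the \emph{horizon}, and set $\Omega:=\Z^N$.
The \emph{summary} $t(\omega)$ of $\omega=(z_1,\dots,z_N)\in\Omega$
records how many times each element of $\Z$ occurs in $\omega$.
The set $\Sigma:=t(\Omega)$ has at most $(N+1)^d$ elements.
Let $\Delta$ be the simplex of probability measures on $\Z$.
For $\theta\in\Delta$, the distribution of the summary under $\theta^N$
is the multinomial distribution $M_\theta$;
for a finite measure $W$ on $\Delta$ we set $M_W:=\int M_\theta\,W(\dd\theta)$.
We write $\mu f$ for $\int f\d\mu$ and $\mu(\omega)$ for $\mu(\{\omega\})$.
The letters $c$ and $C$ stand for positive constants
that do not depend on $N$ and may change from line to line.

For $E:\Omega\to[0,\infty)$, let $\bar E(\sigma)$ be the average of $E$ over $t^{-1}(\sigma)$.
We call $E$ an \emph{exchangeability e-variable} if $\bar E\le1$,
and an \emph{IID e-variable} if $\theta^NE\le1$ for all $\theta\in\Delta$.
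The latter condition says that $\bar E$ belongs to
\[
  \Psi:=\{\psi:\Sigma\to[0,\infty)\mid M_\theta\psi\le1\text{ for all }\theta\in\Delta\}.
\]
The \emph{normalization} $E^\circ:=E/\bar E(t)$, with $0/0:=1$,
is always an exchangeability e-variable, and it has Neyman structure.

Fix an \emph{alternative}, i.e., a probability measure $Q$ on $\Omega$.
Throughout, $q:=t_*Q$ is the distribution of the summary under the alternative being discussed.
The \emph{e-power} of $E$ is $\ep_Q(E):=\int\ln E\d Q$.
By \cite[Lemma~3.2]{Vovk23}, its maximum $\mep(Q)$ over the exchangeability e-variables
is attained at the \emph{permutation e-variable}
\begin{equation}\label{eq:perm}
  E_Q(\omega):=\left|t^{-1}(t(\omega))\right|\frac{Q(\omega)}{q(t(\omega))}
\end{equation}
(set to 1 where the denominator vanishes).
The \emph{conditioning gap} is
\[
  \gap(Q):=\sup\{\ep_Q(E)\mid E\text{ is an IID e-variable}\}-\mep(Q)\ge0.
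\]
The next lemma combines two known facts,
the factorization of IID e-variables \cite{Vovk20}
and the duality of \cite[Theorem~1]{GHK}.

\begin{lemma}\label{lem:dual}
  We have
  \begin{equation}\label{eq:dual}
    \gap(Q)=\max_{\psi\in\Psi}\int\ln\psi\d q=\min_W\KL(q\mathbin\|M_W),
  \end{equation}
  where $W$ ranges over the probability measures on $\Delta$.
  Moreover, if $p=M_W$ for any finite measure $W$, then
  \begin{equation}\label{eq:unnormalized}
    \gap(Q)\le\sum_{\sigma\in\Sigma}
    \left(q(\sigma)\ln\frac{q(\sigma)}{p(\sigma)}-q(\sigma)+p(\sigma)\right).
  \end{equation}
\end{lemma}

\begin{proof}
  We have $\ep_Q(E)=\ep_Q(E^\circ)+\int\ln\bar E\d q$,
  and $E_Q\,\psi(t)$ is an IID e-variable for each $\psi\in\Psi$.
  Hence $\gap(Q)=\sup_{\psi\in\Psi}\int\ln\psi\d q$.
  Applying $\ln u\le u-1$ to $u=\psi p/q$ and using $p\psi\le p(\Sigma)$,
  we obtain \eqref{eq:unnormalized}.
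  Finally, let $p$ minimize $\KL(q\mathbin\|p)$ over the convex hull of the $M_\theta$,
  which is compact.
  Differentiating in the direction of $M_\theta$ shows that $q/p\in\Psi$
  (the ratio being 0 where $q=0$).
  This gives \eqref{eq:dual}.
\end{proof}

\begin{corollary}\label{cor:zero}
  The following conditions are equivalent:
  \begin{enumerate}[(i)]
  \item $\gap(Q)=0$;
  \item $q=M_W$ for a probability measure $W$;
  \item $q\psi\le1$ for all $\psi\in\Psi$;
  \item $\ep_Q(E^\circ)\ge\ep_Q(E)$ for every IID e-variable $E$.
  \end{enumerate}
\end{corollary}

Condition (ii) says that a sequence drawn from $Q$ and then shuffled
is distributed as a mixture of IID sequences;
in particular, mixtures of alternatives with zero gap have zero gap.
Supercompleteness amounts to requiring (iii) for all $Q$.
In (iv) the improved e-variable $E^\circ$ does not depend on $Q$,
so passing to Neyman structure is harmless against all alternatives with zero gap at once.

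\begin{proof}
  The implication (i)$\Rightarrow$(ii) follows from \eqref{eq:dual},
  and (iii)$\Rightarrow$(iv) from Jensen's inequality $\int\ln\bar E\d q\le\ln(q\bar E)$.
  The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are immediate.
\end{proof}

\subsection*{Markov alternatives}

Let $P$ be a transition matrix on $\Z$ with a strictly positive stationary distribution~$\nu$,
and let $Q_P$ be the distribution of the first $N$ states of the stationary chain.
We regard matrices as operators on $L^2(\nu)$,
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
Let $\Pi f:=(\nu f)\one$ be the projection onto the constants
and $\HH$ be the $d$-dimensional space of real functions $f$ with $\nu f=0$.

The sum $\sum_{m\ne n}f(z_m)f(z_n)$ is a function of the summary,
and its expectation under $\theta^N$ is $N(N-1)(\theta f)^2\ge0$.
Therefore, by Corollary~\ref{cor:zero},
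\begin{equation}\label{eq:necessary}
  \gap(Q_P)=0
  \quad\Longrightarrow\quad
  \sum_{j=1}^{N-1}(N-j)\langle f,P^jf\rangle\ge0
  \text{ for all }f\in\HH.
\end{equation}

\section{Resolvents and binary chains}
\label{sec:exact}

A \emph{generator} is a matrix $G$ with zero row sums and nonnegative off-diagonal elements.
Its \emph{resolvent} is the transition matrix
$(I-G)^{-1}=\int_0^\infty e^{-s}e^{sG}\d s$.

\begin{theorem}\label{thm:resolvent}
  Let $P$ be the resolvent of a generator $G$, let $\mu\in\Delta$,
  and let $Q$ be the Markov alternative with transition matrix $P$ and initial distribution $\mu P$.
  Then $\gap(Q)=0$ for every $N$.
\end{theorem}

Stationary chains correspond to $\mu=\nu$.
One example of a resolvent is $P=\Pi+\lambda(I-\Pi)$ with $\lambda\in(0,1]$,
for which $G=(P-I)/\lambda$.
Another is $P=e^{hG'}$, where $G'$ is a generator with positive off-diagonal elements
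and $h>0$ is small; here $G=I-e^{-hG'}$.
Reversibility is not required.
The identity behind the proof is a form of Kac's moment formula (see \cite{FP}).

\begin{proof}
  Let $(X_s)_{s\ge0}$ be the continuous-time chain with generator $G$ and $X_0\sim\mu$.
  Let $T_1<\dots<T_{N+1}$ be the first points of an independent Poisson process of rate~1.
  Then $(X_{T_1},\dots,X_{T_N})$ has distribution $Q$.
  Given the path $X$ and $T_{N+1}$,
  the points $T_1,\dots,T_N$ are the order statistics of $N$ independent uniform points
  in $[0,T_{N+1}]$.
  The summary does not depend on the order of the observations,
  and so its conditional distribution is $M_\Theta$, where
  \[
    \Theta(z):=\frac{1}{T_{N+1}}\int_0^{T_{N+1}}1_{\{X_s=z\}}\d s,
    \quad z\in\Z.
  \]
  Thus $q=M_W$, where $W$ is the distribution of $\Theta$.
\end{proof}

Now let $\Z=\{0,1\}$, with transition probabilities $\pi_{01},\pi_{10}\in(0,1]$.
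Then $P=\Pi+\lambda(I-\Pi)$, where $\lambda:=1-\pi_{01}-\pi_{10}$
is the correlation between adjacent observations.

\begin{theorem}\label{thm:binary}
  In the binary case the following holds for every $N\ge2$.
  \begin{enumerate}[(a)]
  \item
    If $\lambda\ge0$, then $\gap(Q_P)=0$,
    and the permutation e-variable has the largest e-power among all IID e-variables.
  \item
    If $\lambda<0$, then $\gap(Q_P)>0$,
    and the likelihood ratio $Q_P/\nu^N$ is an IID e-variable of largest e-power.
  \end{enumerate}
\end{theorem}

A likelihood ratio of the form $Q_P/\nu^N$ serves as an upper benchmark in \cite{VNG}.
By (b), for negatively correlated chains this benchmark is itself a valid IID e-variable.
The operator comparison in the proof goes back to Le\'on and Perron \cite{LP}.

\begin{proof}
  Part (a) follows from Theorem~\ref{thm:resolvent} if $\lambda>0$,
  and from $Q_P=\nu^N$ if $\lambda=0$.
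  Suppose $\lambda<0$.
  The gap is positive by \eqref{eq:necessary}, since
  \[
    \sum_{j=1}^{N-1}(N-j)\lambda^j
    =\sum_{m=1}^{N-1}\lambda\frac{1-\lambda^m}{1-\lambda}\le\lambda<0.
  \]
  For $\theta\in\Delta$ set $y:=\sqrt{\theta/\nu}$ and $D:=\diag(y)$.
  Then $\|y\|=1$ and
  \[
    \int\frac{Q_P}{\nu^N}\d\theta^N
    =\int\prod_{n=1}^Ny(z_n)^2\d Q_P
    =\bigl\langle y,(DPD)^{N-1}y\bigr\rangle.
  \]
  The operator $DPD$ is self-adjoint and its matrix is nonnegative,
  so by the Perron--Frobenius theorem its norm is its largest eigenvalue.
  As $\Pi-P$ is positive semidefinite, this eigenvalue is at most $\|D\Pi D\|=\|y\|^2=1$.
  Therefore $Q_P/\nu^N$ is an IID e-variable.
  Its e-power is $\KL(Q_P\mathbin\|\nu^N)$,
  which is the largest possible even for the simple null hypothesis $\nu^N$.
\end{proof}

\begin{remark}
  In \cite{Vovk23} the first bit is uniformly distributed.
  Theorem~\ref{thm:resolvent} applies to this initial distribution
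  whenever $\pi_{01},\pi_{10}<1/2$, because it then lies between the two rows of $P$.
  This covers both chains used in \cite[Fig.~1]{Vovk23}.
\end{remark}

\section{General Markov alternatives}
\label{sec:general}

When $|\Z|\ge3$, being a resolvent is a restrictive condition
on the signs of the elements of $P^{-1}$.
Close to the IID model these signs turn out to be irrelevant.

\begin{theorem}\label{thm:weak}
  Let $\nu\in\Delta$ be strictly positive,
  let $B$ be a real matrix with $B\one=0$ and $\nu B=0$,
  and set $P_\epsilon:=\Pi+\epsilon B$.
  There is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$ and all $N\ge2$:
  \begin{enumerate}[(a)]
  \item
    if $\langle f,Bf\rangle>0$ for all nonzero $f\in\HH$, then $\gap(Q_{P_\epsilon})=0$;
  \item
    if $\langle f,Bf\rangle<0$ for some $f\in\HH$, then $\gap(Q_{P_\epsilon})>0$.
  \end{enumerate}
\end{theorem}

Notice that $\epsilon_0$ does not depend on the horizon.
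In (a) we have $P_\epsilon^{-1}=\Pi+B^{-1}/\epsilon$,
where $B^{-1}$ is the inverse of $B$ on $\HH$ extended by zero to the constants.
If $|\Z|\ge3$, then $B^{-1}$ can have a positive off-diagonal element,
in which case $P_\epsilon$ is not a resolvent.

Next we fix $P$ and let $N$ grow.
Suppose $P$ is irreducible and has a positive diagonal.
Each $f\in\HH$ can be written as $u-Pu$ with $u\in\HH$,
and the asymptotic variance of $N^{-1/2}\sum_nf(z_n)$ is $v(f):=\|u\|^2-\|Pu\|^2$.
It vanishes only if $u$ is constant on the support of each row of $P$, which forces $u=0$.
Let $v_1,\dots,v_d>0$ be the eigenvalues of the quadratic form $v$ on $\HH$,
and let $\rho$ be the norm of $2P-I$ on $\HH$.

\begin{theorem}\label{thm:long}
  Let $P$ be irreducible with a positive diagonal.
  \begin{enumerate}[(a)]
  \item
    We have
    \begin{equation}\label{eq:limit}
      \lim_{N\to\infty}\gap(Q_P)=\frac12\sum_{l:v_l<1}(v_l-1-\ln v_l),
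    \end{equation}
    and this limit is zero if and only if $\rho\le1$.
  \item
    If $\rho<1$, then $\gap(Q_P)\le Ce^{-cN}$.
  \end{enumerate}
\end{theorem}

The exponential bound in (b) cannot be replaced by zero,
or by anything superexponentially small.

\begin{example}\label{ex:path}
  The lazy random walk on $\{0,1,2\}$ with
  \[
    P:=\frac14\begin{pmatrix}3&1&0\\1&2&1\\0&1&3\end{pmatrix}
  \]
  has eigenvalues $1$, $3/4$, and $1/4$, so that $\rho=1/2$.
  For $N\ge3$ consider the summaries $\sigma_j:=(N-1-j,j,1)$, $j=0,1,2$.
  We have $q(\sigma_0)=0$ and $q(\sigma_1)\ge4^{-N}$.
  On the other hand, by the Cauchy--Schwarz inequality every mixture $p$ of multinomial distributions
  satisfies $p(\sigma_1)^2\le4p(\sigma_0)p(\sigma_2)\le4p(\sigma_0)$.
  Hence the total variation distance between $p$ and $q$ is at least $C^{-N}$,
  and Pinsker's inequality gives $\gap(Q_P)\ge C^{-N}$.
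\end{example}

The idea behind Theorems~\ref{thm:weak}(a) and~\ref{thm:long}(b)
is to repeat the proof of Theorem~\ref{thm:resolvent}
for a ``generator'' some of whose rates are negative.
The mixing measure then becomes signed,
but it is very close to a positive one.

Choose an orthonormal basis $f_1,\dots,f_d$ of $\HH$,
and identify each signed measure $\theta$ of mass 1 on $\Z$
with the point $a:=(\theta f_1,\dots,\theta f_d)\in\R^d$.
The origin corresponds to $\nu$ and is an interior point of $\Delta$.
Let us say that a real matrix $G$ is \emph{dissipative}
if $G\one=0$, $\nu G=0$, and $\langle f,Gf\rangle<0$ for all nonzero $f\in\HH$.

\begin{lemma}\label{lem:signed}
  For every compact set $\GG$ of dissipative matrices
  there are $c,C>0$ with the following property.
  Suppose $G\in\GG$, $\epsilon\in(0,1]$, and $P:=(I-G/\epsilon)^{-1}$ is a transition matrix.
  Then for every $N$ there is a finite measure $W(\dd a)=w(a)\d a$ on $\Delta$
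  such that $q=t_*Q_P$ satisfies
  \begin{equation}\label{eq:close}
    \left|q(\sigma)-M_W(\sigma)\right|\le CN(1+c/\epsilon)^{-N},
    \quad\sigma\in\Sigma,
  \end{equation}
  and, provided $\epsilon\le c$,
  \begin{equation}\label{eq:bulk}
    w(a)\ge C^{-N}\epsilon^{-d/2}
    \quad\text{for }|a|\le\sqrt\epsilon.
  \end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:signed}.
For small $\epsilon$, the mass guaranteed by \eqref{eq:bulk}
is enough to absorb the error in \eqref{eq:close} completely.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
  In this proof constants do not depend on $\epsilon$.
  In case (b) the sum in \eqref{eq:necessary} is
  \[
    \sum_{j=1}^{N-1}(N-j)\epsilon^j\langle f,B^jf\rangle
    =(N-1)\bigl(\epsilon\langle f,Bf\rangle+O(\epsilon^2)\bigr)
  \]
  uniformly in $N$, which is negative for small $\epsilon$.

  In case (a), $P_\epsilon=(I-G_\epsilon/\epsilon)^{-1}$
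  for $G_\epsilon:=\epsilon(I-\Pi)-B^{-1}$.
  For small $\epsilon_1>0$ the matrices $G_\epsilon$, $\epsilon\in[0,\epsilon_1]$,
  form a compact set of dissipative matrices, and Lemma~\ref{lem:signed} applies.
  We will check condition (iii) of Corollary~\ref{cor:zero}.
  Fix $\psi\in\Psi$.
  The function $u(a):=M_\theta(1-\psi)$ is a polynomial in $a$ of degree at most $N$
  that is nonnegative on $\Delta$.
  Assume that $\Delta$ contains the ball $|a|\le\sqrt\epsilon$, and set
  \[
    J:=\int_{|b|\le1}u(\sqrt\epsilon\,b)\d b\ge0.
  \]
  We claim that
  \begin{equation}\label{eq:extrapolation}
    \max|1-\psi|\le C^N\epsilon^{-N/2}J.
  \end{equation}

  To see this, expand $b\mapsto u(\sqrt\epsilon\,b)$ in products of Legendre polynomials
  on the cube $[-d^{-1/2},d^{-1/2}]^d$.
  On $[-1,1]$ the Legendre polynomial of degree $n$ is bounded by 1
  and has squared norm $2/(2n+1)$,
  and the absolute values of its coefficients sum to at most $3^n$.
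  Hence the absolute values of the coefficients of $u(\sqrt\epsilon\,b)$ sum to at most $C^NJ$,
  and those of $u(a)$ sum to at most $C^N\epsilon^{-N/2}J$.
  A monomial $a_{l_1}\cdots a_{l_j}$ with $j\le N$
  is the expectation of $f_{l_1}(z_1)\cdots f_{l_j}(z_j)$ under $\theta^N$.
  Averaging this product over the sets $t^{-1}(\sigma)$,
  we represent the monomial as $M_\theta g$ with $\max|g|\le C^N$.
  The map $g\mapsto(M_\theta g)_{\theta\in\Delta}$ is injective (the summary is complete),
  and \eqref{eq:extrapolation} follows.

  By \eqref{eq:bulk}, $M_W(1-\psi)=\int u\d W\ge C^{-N}J$.
  Combining this with \eqref{eq:close} and \eqref{eq:extrapolation} and increasing $C$, we obtain
  \[
    q(1-\psi)
    \ge M_W(1-\psi)-|\Sigma|\,CN(\epsilon/c)^N\max|1-\psi|
    \ge\bigl(C^{-N}-C^N\epsilon^{N/2}\bigr)J.
  \]
  The last expression is nonnegative for all $N$ as soon as $\epsilon\le C^{-4}$.
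\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
  For $u\in\HH$ and $f=u-Pu$,
  \begin{equation}\label{eq:firm}
    v(f)-\|f\|^2
    =2\bigl(\langle u,Pu\rangle-\|Pu\|^2\bigr)
    =\tfrac12\bigl(\|u\|^2-\|(2P-I)u\|^2\bigr).
  \end{equation}
  In particular, $\min_lv_l\ge1$ if and only if $\rho\le1$.

  We start from (b).
  If $\rho<1$, then $P$ is invertible,
  and $G:=I-P^{-1}$ is dissipative,
  since $\langle Pu,GPu\rangle=\|Pu\|^2-\langle u,Pu\rangle<0$ for $u\ne0$ by \eqref{eq:firm}.
  Apply Lemma~\ref{lem:signed} with $\GG:=\{G\}$ and $\epsilon:=1$.
  Every $\psi\in\Psi$ satisfies $\psi(\sigma)\le1/M_{\sigma/N}(\sigma)\le|\Sigma|$,
  as $\sigma$ is a mode of $M_{\sigma/N}$.
  Since $M_W(\psi-1)\le0$,
  \[
    \int\ln\psi\d q\le q(\psi-1)\le|\Sigma|^2\,CN(1+c)^{-N},
  \]
  which proves (b).

  For \eqref{eq:limit}, choose $f_1,\dots,f_d$ to be eigenvectors of $v$.
  Set $V:=\diag(v_l)$ and $V':=\diag(v_l\vee1)$,
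  and let $\varphi_A$ be the centred Gaussian density with covariance matrix $A$.
  The right-hand side of \eqref{eq:limit} is $\KL(\varphi_V\mathbin\|\varphi_{V'})$.
  The vector $Y:=N^{-1/2}\sum_n(f_1(z_n),\dots,f_d(z_n))$
  is a one-to-one function of the summary,
  with values in a translate of a lattice whose cells have volume $\ell N^{-d/2}$
  for a constant $\ell$.
  Under $Q_P$ it converges in distribution to $\varphi_V$ together with its second moments.
  By the local limit theorem for Markov chains \cite{Kolmogorov},
  \begin{equation}\label{eq:LLT}
    N^{d/2}q(\sigma)=\ell\varphi_V(Y)+o(1)
    \quad\text{uniformly in }\sigma\in\Sigma.
  \end{equation}
  (The usual proof by Fourier inversion applies:
  as $P$ has a positive diagonal, Wielandt's theorem shows that,
  for real $x$, the spectral radius of $P\diag(e^{ix})$ is less than 1
  unless $e^{ix}$ is constant.)

  For the upper bound, let $H$ be a compactly supported probability measure on $\R^d$
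  and let $W$ be its image under $h\mapsto a=h/\sqrt N$.
  Stirling's formula gives $N^{d/2}M_W(\sigma)=\ell(\varphi_I*H)(Y)+o(1)$
  uniformly for bounded $Y$.
  For $\theta$ in the support of $W$ and all $\sigma$, it also gives
  \[
    M_\theta(\sigma)
    \ge cN^{-d/2}e^{-N\KL(\sigma/N\mathbin\|\theta)}
    \ge cN^{-d/2}e^{-C(1+|Y|^2)},
  \]
  where we have bounded $\KL$ by the $\chi^2$ divergence.
  Thus $\ln(q/M_W)\le C(1+|Y|^2)$ by \eqref{eq:LLT},
  and this bound is uniformly integrable under $Q_P$.
  By Fatou's lemma and \eqref{eq:dual},
  $\limsup\gap(Q_P)\le\KL(\varphi_V\mathbin\|\varphi_I*H)$.
  Take as $H$ the centred Gaussian measure with covariance matrix $V'-I$
  conditioned on a ball.
  As the ball grows, monotone convergence gives the upper bound in \eqref{eq:limit}.

  For the lower bound, notice that $r:=\varphi_V/\varphi_{V'}$ is bounded and continuous
  and that, for all $h\in\R^d$,
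  \[
    \int r(y)\varphi_I(y-h)\d y=\prod_{l:v_l<1}e^{-(1-v_l)h_l^2/2}\le1.
  \]
  Let $\chi:\R^d\to[0,1]$ be continuous with compact support.
  Then the expectation of $(r\chi)(Y)$ under $\theta^N$ is at most $1+o(1)$,
  uniformly in $\theta$.
  Indeed, along a sequence with $\sqrt Na\to h$ this follows from the central limit theorem,
  and along a sequence with $\sqrt N|a|\to\infty$
  the expectation tends to 0 by Chebyshev's inequality.
  So for each $\delta>0$ the function $((r\chi)(Y)+\delta)/(1+2\delta)$
  belongs to $\Psi$ for large $N$, and
  \[
    \liminf_{N\to\infty}\gap(Q_P)\ge\int\varphi_V\ln(r\chi+\delta)\d y-\ln(1+2\delta).
  \]
  It remains to let $\chi\uparrow1$ and then $\delta\downarrow0$.
\end{proof}

\section{The gap of the UMM alternative}
\label{sec:UMM}

We return to $\Z=\{0,1\}$ and identify the summary with the number $k$ of 1s
and $\theta$ with the probability of 1.
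Under the \emph{UMM alternative} $Q$ of \cite{Vovk23},
the pair $(\pi_{01},\pi_{10})$ is uniform on $[0,1]^2$ and the first bit is uniform.
The probability of a sequence with $N_{ij}$ transitions from $i$ to $j$ is then
\begin{equation}\label{eq:UMM}
  \frac12\,
  \frac{N_{00}!\,N_{01}!}{(N_{00}+N_{01}+1)!}\,
  \frac{N_{10}!\,N_{11}!}{(N_{10}+N_{11}+1)!},
\end{equation}
and the \emph{UMM e-variable} is the corresponding permutation e-variable \eqref{eq:perm}.

\begin{theorem}\label{thm:UMM}
  For the UMM alternative $Q$, as $N\to\infty$,
  \[
    \gap(Q)\sim\frac{8}{3\pi}(N\ln N)^{-3/2}.
  \]
\end{theorem}

Half of the prior is on negatively correlated chains,
and by \eqref{eq:limit} the stationary version of each of them has a positive limiting gap.
Mixing removes almost all of it.
What is left comes from the fact that $q$ has a corner at $k=N/2$.
A mixture of binomial distributions can reproduce this corner
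only up to frequency $\sqrt{\ln N}$, on the scale of one standard deviation.
A cutoff of this kind is familiar from Gaussian deconvolution \cite{CH}.

\begin{lemma}\label{lem:q}
  With $n:=k\vee(N-k)$, we have $q(k)=(N+1)/(2n(n+1))$ if $k\ne N/2$,
  and $q(k)=N/(2n(n+1))$ if $k=N/2$.
\end{lemma}

\begin{proof}
  This is a simplification of the sums in \cite[Sect.~4]{Vovk23}.
  The case $n=N$ is immediate from \eqref{eq:UMM}, so let $m:=N-n\ge1$.
  Consider the sequences with $N_0$ 0s and $N_1$ 1s that have a given first bit,
  end in $j$, and contain $r$ runs of $i:=1-j$.
  There are $\binom{N_i-1}{r-1}\binom{N_j-1}{r'-1}$ of them,
  where $r'$ is the number of runs of $j$,
  and by \eqref{eq:UMM} their total probability is $r/(2N_jN_i(N_i+1))$.
  The range of $r$ is $1,\dots,N_i\wedge N_j$ if the first bit is $i$,
  and $1,\dots,N_i\wedge(N_j-1)$ otherwise.
  Summing over both ranges gives $1/(2n)$ if $N_j>N_i$ and $m/(2n(n+1))$ if $N_j\le N_i$.
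  It remains to sum over $j$.
\end{proof}

For the proof of Theorem~\ref{thm:UMM} set
\[
  \tau:=\frac{2}{\sqrt N},\quad
  T:=\sqrt{\ln N},\quad
  S:=\frac{\tau^3}{\pi T^3},\quad
  x_k:=\tau\left(k-\frac N2\right),\quad
  y:=\tau N\left(\theta-\frac12\right).
\]
Our goal is $\gap(Q)\sim S/3$.
Under $M_\theta$, the variable $x_k$ has mean $y$ and variance at most 1.
Let
\[
  w(\theta):=\frac{1}{2(\theta\vee(1-\theta))^2}=\frac{2}{(1+\tau|y|/2)^2}\in[1/2,2].
\]
By Lemma~\ref{lem:q}, uniformly in $k$,
\begin{equation}\label{eq:q}
  q(k)=\frac{w(k/N)+O(1/N)}{N}
  =\frac{\tau^2}{2}\Bigl(1-\tau|x_k|+O\bigl(\tau^2(1+x_k^2)\bigr)\Bigr).
\end{equation}

Both halves of the proof use a smooth even function $\chi:\R\to[0,1]$
that vanishes near 0 and is constant outside a compact set.
Writing $\hat h(\xi):=\int h(x)e^{-i\xi x}\d x$, define $h$ and $h_T$ by
\[
  \hat h(\xi):=\frac{2\chi(\xi)}{\xi^2},
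  \qquad
  h_T(x):=\frac{h(Tx)}{T},
  \qquad\text{so that}\qquad
  \hat h_T(\xi)=\frac{2\chi(\xi/T)}{\xi^2}.
\]
Thus $h_T$ is a high-frequency part of the corner $-|x|$.
As $\hat h$ and all its derivatives are integrable,
$h$ is continuous and decays faster than any power.
By \eqref{eq:q}, the convergence of Riemann sums with mesh $\tau T$, and Plancherel's theorem,
\begin{equation}\label{eq:square}
  \sum_kq(k)\tau^2h_T(x_k)^2
  \sim\frac{\tau^3}{2T^3}\int h^2\d x
  =S\int\frac{\chi^2}{\xi^4}\d\xi.
\end{equation}
A quantity will be called \emph{negligible} if it is $O(N^{-j})$ for every $j$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:UMM}]
  Let the support of $\chi$ be a compact subset of $\{|\xi|>1\}$.
  Choose $\delta\in(0,1/10)$ such that $\xi^2\ge1+8\delta$ on it,
  and set $L:=N^\delta$ and
  \[
    u(k):=\tau h_T(x_k)-N^{-1-2\delta}1_{\{|x_k|\le3L\}}-N^{-2}.
  \]
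  Since $u\to0$ uniformly, to show that $1+u\in\Psi$ for large $N$
  it suffices to check that $M_\theta u\le0$ for all $\theta$.

  If $|y|>2L$, then $M_\theta(|x_k|\le L)$ is negligible by Hoeffding's inequality,
  and $h_T$ is negligible outside $[-L,L]$.
  The term $-N^{-2}$ then ensures $M_\theta u\le0$.
  If $|y|\le2L$, then for $\xi$ in the support of $\hat h_T$,
  \[
    \Bigl|\sum_kM_\theta(k)e^{i\xi x_k}\Bigr|
    =\Bigl(1-4\theta(1-\theta)\sin^2\frac{\tau\xi}{2}\Bigr)^{N/2}
    =e^{-(1+o(1))\xi^2/2}
    \le N^{-1/2-3\delta}.
  \]
  By Fourier inversion, the first term of $u$ has expectation $O(N^{-1-3\delta})$.
  The second term outweighs it,
  because $M_\theta(|x_k|\le3L)\ge1/2$ by Chebyshev's inequality.

  Therefore $\gap(Q)\ge\int\ln(1+u)\d q=\int u\d q-(\frac12+o(1))\int u^2\d q$.
  The last two terms of $u$ contribute $O(N^{-3/2-\delta})=o(S)$ to $\int u\d q$,
  and they are $o(\sqrt S)$ uniformly.
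  So $\int u^2\d q$ is asymptotic to \eqref{eq:square}, and by \eqref{eq:q},
  \[
    \int u\d q
    =\frac{\tau^3}{2}\sum_kh_T(x_k)-\frac{\tau^4}{2}\sum_k|x_k|h_T(x_k)+o(S).
  \]
  Extending the first sum to all integers $k$ changes it negligibly
  and makes it zero by the Poisson summation formula,
  as $\hat h_T$ vanishes at all multiples of $2\pi/\tau$.
  The second sum is $\tau^{-1}T^{-3}(\int|x|h\d x+o(1))$.
  Writing $h=F''$, where $\hat F=-\hat h/\xi^2$ is smooth with compact support,
  and integrating by parts, we find
  \[
    \int|x|h\d x=2F(0)=-\frac2\pi\int\frac{\chi}{\xi^4}\d\xi.
  \]
  Altogether,
  \[
    \liminf_{N\to\infty}\frac{\gap(Q)}{S}\ge\int\frac{\chi-\chi^2/2}{\xi^4}\d\xi,
  \]
  and the right-hand side tends to $1/3$ as $\chi\uparrow1_{\{|\xi|>1\}}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:UMM}]
  Fix $b\in(0,1)$, and let $\chi=0$ for $|\xi|\le b^2$ and $\chi=1$ for $|\xi|\ge b$.
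  Define $g$ by
  \[
    \hat g(\xi):=\frac{2}{\xi^2}\Bigl(\bigl(1-\chi(\xi/T)\bigr)e^{\xi^2/2}-1\Bigr).
  \]
  This function is smooth, and the $L^1$ norm of its $j$th derivative is $O(T^{j+1}N^{b^2/2})$.
  Hence, for every $j$,
  \begin{equation}\label{eq:g-small}
    \sup_y\,(1+|y|)^j\tau|g(y)|\to0.
  \end{equation}
  Let $\varphi$ be the standard Gaussian density.
  The integrable function $|\cdot|*\varphi-|\cdot|$ has Fourier transform $2(1-e^{-\xi^2/2})/\xi^2$,
  and so does $g*\varphi+h_T$.
  Thus
  \begin{equation}\label{eq:deconvolution}
    (g-|\cdot|)*\varphi=-|\cdot|-h_T.
  \end{equation}

  By \eqref{eq:g-small}, the function $\tilde w(\theta):=w(\theta)+2\tau g(y)$
  is positive and bounded on $[0,1]$ for large $N$.
  Set $p:=\int_0^1M_\theta\,\tilde w(\theta)\d\theta$.
  Then $(N+1)p(k)=\E\,\tilde w(\Theta)$,
  where $\Theta$ has the beta density $\theta\mapsto(N+1)M_\theta(k)$.
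  We claim that, uniformly in $k$,
  \begin{equation}\label{eq:p}
    \E\,\tilde w(\Theta)=w(k/N)-2\tau h_T(x_k)+O(N^{-0.9}).
  \end{equation}
  Set $Y:=\tau N(\Theta-1/2)$ and $L:=N^{1/50}$.
  By Hoeffding's inequality, $M_\theta(k)\le e^{-(y-x_k)^2/2}$,
  so the event $|Y-x_k|>L$ has negligible probability.

  Suppose $|x_k|>2L$.
  Outside that event, $g(Y)$ is negligible
  and $\Theta$ is on the same side of $1/2$ as $k/N$.
  On each side $w$ has a bounded second derivative.
  Since $\E(\Theta-k/N)$ and $\E(\Theta-k/N)^2$ are both $O(1/N)$
  and $h_T(x_k)$ is negligible, \eqref{eq:p} holds.

  Now suppose $|x_k|\le2L$.
  For $|y-x_k|\le L$ we have
  $N\KL(k/N\mathbin\|\theta)=\frac12(y-x_k)^2(1+O(L^2/N))$.
  By Stirling's formula, the density of $Y$ in this range is therefore
  $\varphi(y-x_k)(1+O(L^4/N))$.
  In the same range $\tilde w=2(1-\tau|y|+\tau g(y))+O(L^2/N)$.
  By \eqref{eq:deconvolution},
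  \[
    \E\,\tilde w(\Theta)=2\bigl(1-\tau|x_k|-\tau h_T(x_k)\bigr)+O(L^4/N),
  \]
  which again gives \eqref{eq:p}.

  Since $(1+|x|)h_T(x)$ is bounded,
  \eqref{eq:q} and \eqref{eq:p} imply
  $p(k)/q(k)=1-\tau h_T(x_k)+O(N^{-0.9})$.
  The error term is $o(\sqrt S)$, so \eqref{eq:unnormalized} and \eqref{eq:square} give
  \[
    \gap(Q)
    \le\left(\frac12+o(1)\right)\sum_kq(k)\left(\frac{p(k)}{q(k)}-1\right)^2
    \sim\frac S2\int\frac{\chi^2}{\xi^4}\d\xi.
  \]
  The last integral tends to $2/3$ as $b\uparrow1$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For many Markov alternatives the failure of supercompleteness costs no e-power at all,
and for the UMM alternative it costs very little.
The stationary binary case is settled by Theorem~\ref{thm:binary}.
For $|\Z|\ge3$ we have not found an exact description
of the chains whose gap is zero at all horizons.
By Theorem~\ref{thm:weak} this class is wider than the resolvents,
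and by Example~\ref{ex:path} the condition $\rho<1$ does not guarantee membership.
The semidefinite case in Theorem~\ref{thm:weak}
and the rate of convergence when $\rho=1$ in Theorem~\ref{thm:long} are also left open.

The gap can be defined for other compression models.
A natural next case is the first-order Markov model as null hypothesis
with second-order chains as alternatives,
one of the testing problems listed in \cite[Appendix~B]{Vovk23}.

\appendix
\section{Occupation measures with negative rates}
\label{app:signed}

This appendix proves Lemma~\ref{lem:signed}.
Functions on $\Z$ may now be complex-valued,
and all constants are uniform in $G\in\GG$.
By compactness there is $\gamma>0$ such that
\begin{equation}\label{eq:dissipative}
  \RE\langle u,Gu\rangle\le-\gamma\|u-\Pi u\|^2
\end{equation}
for all $u$.
In particular, $\|e^{sG}\|\le1$ for $s\ge0$.

\subsection*{The signed mixing measure}

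Fix $s>0$.
To a path that visits states $z_0,\dots,z_n$ (adjacent ones being distinct)
with holding times $s_0+\dots+s_n=s$, assign the density
\[
  \nu(z_0)\prod_{j=1}^nG_{z_{j-1},z_j}\prod_{j=0}^ne^{s_jG_{z_j,z_j}}.
\]
This defines a signed measure on paths of total variation at most $e^{Cs}$.
Let $m_s$ be its image in $\Delta$ under the map
sending a path to its occupation frequencies.
For a function $x$ on $\Z$ and $X:=\diag(x)$,
expanding $e^{s(G+X)}$ in powers of the off-diagonal part of $G$
gives the Feynman--Kac formula
\begin{equation}\label{eq:FK}
  \nu e^{s(G+X)}\one=\int e^{s\,\theta x}\,m_s(\dd\theta).
\end{equation}
Comparing the terms of degree $N$ in $x$, we obtain
\begin{equation}\label{eq:R}
  R_s(x):=\int(\theta x)^Nm_s(\dd\theta)
  =\E\bigl(\nu e^{s_0G}Xe^{s_1G}\cdots Xe^{s_NG}\one\bigr),
\end{equation}
where $(s_0,\dots,s_N)$ is now uniformly distributed on the simplex $s_0+\dots+s_N=s$.
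Hence $|R_s(x)|\le1$ when $\max|x|\le1$.

Let $\Gamma$ be the sum of $N+1$ independent standard exponential variables.
For $s=\Gamma/\epsilon$ the $s_j$ in \eqref{eq:R}
become independent exponential variables with mean $1/\epsilon$,
and $\E e^{s_jG}=P$.
Therefore
\begin{equation}\label{eq:generating}
  \E R_{\Gamma/\epsilon}(x)=\nu(PX)^NP\one=\int\prod_{n=1}^Nx(z_n)\d Q_P,
\end{equation}
which is the generating function of $q$.

\subsection*{Bounds on the Laplace transform}

For $\zeta=y+i\xi$ with $y,\xi\in\R^d$, set $D_\zeta:=\diag(\sum_l\zeta_lf_l)$.
By \eqref{eq:FK},
\[
  \Phi_s(\zeta):=\int e^{s\zeta\cdot a}m_s(\dd a)=\nu e^{s(G+D_\zeta)}\one.
\]
We need three estimates of this function.

First, $\langle\one,D_y\one\rangle=0$ implies
$\RE\langle u,D_\zeta u\rangle\le C|y|\,\|u\|\,\|u-\Pi u\|$.
Together with \eqref{eq:dissipative} this gives
$\RE\langle u,(G+D_\zeta)u\rangle\le C_0|y|^2\|u\|^2$ for a constant $C_0>0$.
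Thus, for all $y$ and $\xi$,
\begin{equation}\label{eq:global}
  |\Phi_s(\zeta)|\le e^{C_0s|y|^2}.
\end{equation}

Second, 0 is a simple eigenvalue of $G$, and $\|e^{sG}-\Pi\|\le e^{-\gamma s}$.
By analytic perturbation theory there is $r>0$ such that
\begin{equation}\label{eq:local}
  \Phi_s(\zeta)=A(\zeta)e^{s\Lambda(\zeta)}+O(e^{-\gamma s/2})
  \quad\text{for }|y|,|\xi|\le r.
\end{equation}
Here $A$ and $\Lambda$ are analytic, real for real $\zeta$, and jointly continuous in $(\zeta,G)$.
We have $A(0)=1$ and $\Lambda(y)=-\langle x,G^{-1}x\rangle+O(|y|^3)$,
where $x:=\sum_ly_lf_l$ and the inverse is taken on $\HH$.
The quadratic term is positive definite.
Decreasing $r$, we may assume that in this range $A(y)\ge1/2$,
$cI\le\Lambda''(y)\le CI$, $\Lambda(y)\ge0$, and
$\RE\Lambda(\zeta)\le\Lambda(y)-c|\xi|^2$.

Third, there are $r'\in(0,r]$ and $\beta\in(0,\gamma/2]$ such that
\begin{equation}\label{eq:high}
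  \Phi_s(\zeta)=O(e^{-\beta s})
  \quad\text{for }|y|\le r'\text{ and }|\xi|\ge r.
\end{equation}
Since $G+iD_\xi$ generates a contraction semigroup,
$\|e^{G+D_\zeta}-e^{G+iD_\xi}\|\le e^{\|D_y\|}-1$.
So it suffices to show that the supremum of $\|e^{G+iD_\xi}\|$
over $G\in\GG$ and $|\xi|\ge r$ is less than 1.
Suppose it is not.
Then there are $G_n\in\GG$, functions $x_n\in\HH$ with $\|x_n\|\ge r$, and unit vectors $u_n$
such that $u_n^s:=e^{s(G_n+i\diag(x_n))}u_n$ satisfies $\|u_n^1\|\to1$.
By \eqref{eq:dissipative},
\[
  2\gamma\int_0^1\|u_n^s-\Pi u_n^s\|^2\d s\le1-\|u_n^1\|^2\to0.
\]
As $G_n\one=0$, this implies $\int_0^1\|G_nu_n^s\|\d s\to0$,
and Duhamel's formula gives $u_n^s-e^{isx_n}u_n\to0$ uniformly in $s\in[0,1]$.
Consequently, for all $z,z'\in\Z$,
\[
  \int_0^1\bigl|e^{isx_n(z)}u_n(z)-e^{isx_n(z')}u_n(z')\bigr|^2\d s\to0.
\]
It follows first that $|u_n(z)|\to1$ for all $z$,
and then that $|\int_0^1e^{is(x_n(z)-x_n(z'))}\d s|\to1$.
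Hence $x_n(z)-x_n(z')\to0$.
Since $\nu x_n=0$, this contradicts $\|x_n\|\ge r$.

\subsection*{Smoothing and truncation}

Fix a smooth probability density $\kappa$ supported in the unit ball of $\R^d$,
and let $K(\zeta):=\int e^{\zeta\cdot b}\kappa(b)\d b$.
Set $\eta:=e^{-\alpha s}$, where the constant $\alpha>0$ will be chosen shortly.
Let $\tilde w_s$ be the convolution of $m_s$ with $\eta^{-d}\kappa(\cdot/\eta)$.
It is a smooth real function with integral 1, supported within distance $\eta$ of $\Delta$.
For any $y\in\R^d$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
  e^{sy\cdot a}\tilde w_s(a)
  =\left(\frac{s}{2\pi}\right)^d\int e^{-is\xi\cdot a}\,\Phi_s(\zeta)K(s\eta\zeta)\d\xi.
\end{equation}
As $\kappa$ is smooth, $s^d\int|K(s\eta\zeta)|\d\xi=O(\eta^{-d})$ for bounded $y$.

Choose $\delta>0$ so small that the ball $|a|\le\delta$ lies in $\Delta$
and, for each $a$ in it, the equation $\nabla\Lambda(y)=a$
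has a solution with $|y|\le C|a|\le r'$.
Then choose $\alpha$ so that $\alpha(d+1)\le\beta\wedge\delta^2/(4C_0)$.

If $|a|\le\delta$, use this solution $y$ in \eqref{eq:inversion}.
The remainder in \eqref{eq:local} and the range $|\xi|\ge r$
contribute $O(\eta^{-d}e^{-\beta s})=O(\eta)$, by \eqref{eq:high}.
For $|\xi|\le r$ we have $K(s\eta\zeta)\to1$ uniformly as $s\to\infty$.
Laplace's method applied to the main term of \eqref{eq:local} gives, uniformly in $a$,
\[
  e^{sy\cdot a}\tilde w_s(a)
  =(1+o(1))\left(\frac{s}{2\pi}\right)^{d/2}
  \frac{A(y)e^{s\Lambda(y)}}{\sqrt{\det\Lambda''(y)}}+O(\eta).
\]
Since $\Lambda(y)\ge0$, there is $s_0$ such that
\begin{equation}\label{eq:inside}
  \tilde w_s(a)\ge cs^{d/2}e^{-Cs|a|^2}
  \quad\text{for }s\ge s_0\text{ and }|a|\le\delta.
\end{equation}
If $|a|>\delta$, use $y:=\delta a/(2C_0|a|)$ in \eqref{eq:inversion}.
By \eqref{eq:global},
\begin{equation}\label{eq:outside}
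  \tilde w_s(a)=O\bigl(\eta^{-d}e^{-s\delta^2/(4C_0)}\bigr)=O(\eta).
\end{equation}

Set $w_s:=\tilde w_s1_{\{|a|\le\delta\}}$ for $s\ge s_0$ and $w_s:=0$ for $s<s_0$.
By \eqref{eq:inside} and \eqref{eq:outside},
$w_s$ is nonnegative and its integral is bounded by a constant.
We claim that, for all $s>0$ and all $x$ with $\max|x|\le1$,
\begin{equation}\label{eq:error}
  \Bigl|R_s(x)-\int(\theta x)^Nw_s(a)\d a\Bigr|\le CN\eta.
\end{equation}
The left-hand side is bounded by a constant,
so we may assume $s\ge s_0$ and $N\eta\le1$.
Shifting $a$ by a vector of length at most $\eta$
has the same effect on $\theta x$ as adding a constant $O(\eta)$ to $x$.
Hence $\int(\theta x)^N\tilde w_s\d a$ is an average of values $R_s(x')$
with $\max|x'-x|=O(\eta)$.
By \eqref{eq:R}, each of them is within $(1+O(\eta))^N-1=O(N\eta)$ of $R_s(x)$.
On the support of $\tilde w_s$ we have $|\theta x|^N\le(1+O(\eta))^N=O(1)$,
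so by \eqref{eq:outside} replacing $\tilde w_s$ with $w_s$ changes the integral by $O(\eta)$.
This proves \eqref{eq:error}.

Finally, set $w:=\E w_{\Gamma/\epsilon}$.
The generating function of $M_\theta$ is $(\theta x)^N$.
By \eqref{eq:generating} and \eqref{eq:error},
the generating functions of $q$ and $M_W$ differ on the torus $|x|\equiv1$ by at most
\[
  CN\,\E e^{-\alpha\Gamma/\epsilon}=CN(1+\alpha/\epsilon)^{-N-1}.
\]
Their Fourier coefficients are $q(\sigma)$ and $M_W(\sigma)$, which gives \eqref{eq:close}.
The probability of $N/2\le\Gamma\le2N$ is bounded away from 0.
On this event, if $\epsilon$ is small enough, \eqref{eq:inside} gives
$w_{\Gamma/\epsilon}(a)\ge c\epsilon^{-d/2}e^{-2CN}$ for $|a|\le\sqrt\epsilon$.
This implies \eqref{eq:bulk} and completes the proof of Lemma~\ref{lem:signed}.
\end{document}
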